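# Large-System Analysis of Data-Dependent User Selection for Fully Loaded Multiuser MIMO Downlink

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-dependent user selection (DD-US) reduces the energy penalty of zero-forcing by selecting users on the basis of their channels and their next $T$ data symbols. It is analyzed here at full load, where $N$ antennas serve $N$ out of $K$ users. The analysis assumes i.i.d. Rayleigh fading, $K/N\to\alpha\in(1,\infty)$, and i.i.d. symbols with independent sub-Gaussian real and imaginary parts. The optimal energy penalty is determined up to a factor $1+o(1)$ when $N$ and $T$ tend to infinity at arbitrary relative speeds. With $s=\alpha\ln\alpha-(\alpha-1)\ln(\alpha-1)$, the penalty per user is asymptotic to $T/s$ for $T\ll\sqrt N$ and to $\sqrt{27N/(32s)}$ for $T\gg\sqrt N$. An explicit curve joins the two regimes. The second value is also that of optimal data-independent selection, so the data are useful to leading order only for $T=O(\sqrt N)$. For Gaussian signaling and large fixed $T$, the known replica predictions are shown to fail at full load, and the known greedy algorithm is shown to pay at least $e^{(1/2-o(1))T}$ per user as $N\to\infty$.

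## I. Introduction

In the multiuser multiple-input multiple-output (MIMO) downlink, a base station with $N$ antennas can serve up to $N$ single-antenna users without interference by zero-forcing transmit beamforming (ZFBF). Inverting the channel costs transmit energy, called the energy penalty. Serving exactly $N$ users maximizes the multiplexing gain, but it requires inverting a square matrix. For Rayleigh fading and randomly chosen users, the penalty per user is then typically of order $N$, and its mean is infinite [3], [4].

User selection (US) lowers the penalty by choosing the served users from a pool of size $K$. It is very effective when $K\to\infty$ with $N$ fixed [5]. For pools comparable to $N$, Takeuchi and Kawabata [2] proposed data-dependent US (DD-US), together with a greedy algorithm. In DD-US the selection is renewed every $T$ time slots and may depend on the symbols to be sent.

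Takeuchi, Müller, and Kawabata [1] analyzed DD-US with the replica method, under replica symmetry (RS) and 1-step replica symmetry breaking (1RSB). They presented both solutions as approximations. Below full load, the RS solution returns to the finite penalty of random selection as $T\to\infty$. The two solutions separate as the load increases.

At full load there is no finite value to return to. This raises the question studied here: *how does the optimal penalty at full load grow with the block length, and at which block length does knowledge of the data stop helping?*

We are not aware of an earlier answer, even for the order of magnitude. Without data, the problem is to minimize $\|H_S^{-1}\|_F^2$ over the square row submatrices $H_S$ of a $K\times N$ Gaussian matrix $H$. General subset-selection theory gives the upper bound $(K-N+1)\|H^+\|_F^2$ [6], which is of order $N^2$ in our normalization. See [7] for recent work in that direction. Shmalo [8] found the exponential rate of the least singular value of the *worst* square submatrix. Our problem concerns the best one.

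The goal of this paper is to answer the question with sharp constants, for $K/N\to\alpha>1$ and $N,T\to\infty$. The optimal penalty per user is of order $\min\{T,\sqrt N\}$. In particular, the minimum of $\|H_S^{-1}\|_F^2$ is of order $N^{3/2}$. The formula says that the $\binom KN$ subsets behave, to leading order, like the independent levels of Derrida's random energy model [9], although they share many users.

The large deviations of one subset are governed by the trace of an inverse Wishart matrix. This statistic has been studied by Coulomb-gas and Painlevé methods [10], [11], and we use an equilibrium measure found by Féral [12]. We claim no novelty for the resulting rate function.

The main difficulty is to show that a good subset exists. The second moment method gives existence only with probability $e^{-o(N)}$. The usual remedy is concentration of measure [13], but it does not apply directly, because replacing one user can make a good square matrix nearly singular. We therefore use concentration only to fix most of the pool, refill the remaining positions one user at a time, and choose the last $\delta\sqrt N$ users by a separate argument.

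Section II defines the model. Section III presents the main results, and Section IV evaluates them numerically. Section V concludes the paper. The longer proofs are given in the appendices.

### A. Notation

For a matrix $A$, the symbols $A^H$, $A^+$, $\|A\|$, and $\|A\|_F$ denote the conjugate transpose, pseudo-inverse, operator norm, and Frobenius norm. The submatrix with rows in $S$ is $A_S$, and $\mathbf I$ is an identity matrix. A *standard* Gaussian vector or matrix has independent $\mathcal{CN}(0,1)$ entries. We write $W_{n,a}=GG^H$ for a standard Gaussian $n\times(n+a)$ matrix $G$, and $\Gamma_r$ for a gamma variable with shape $r$ and unit scale.

The indicator function is $1(\cdot)$, and $x_+=\max\{x,0\}$. The letters $C$ and $c$ denote positive constants independent of $N$, which may change from line to line. Estimates are asserted for sufficiently large $N$.

## II. System Models

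### A. MIMO Broadcast Channel

We use the model of [1]. In time slot $t$ the users receive
$$y_t=Hu_t+n_t,\qquad n_t\sim\mathcal{CN}(0,N_0\mathbf I).$$
The matrix $H\in\mathbb C^{K\times N}$ has independent $\mathcal{CN}(0,1/N)$ entries and is known to the transmitter. The transmit power is $NP$.

The data in one block form a matrix $X\in\mathbb C^{K\times T}$, independent of $H$. User $k$ is described by the rows $h_k$ of $H$ and $x_k$ of $X$.

**Assumption 1.** The ratio $K/N$ tends to $\alpha\in(1,\infty)$. The entries of $X$ are i.i.d. with a fixed law, zero mean, and unit variance. Their real and imaginary parts are independent and sub-Gaussian.

Assumption 1 is in force throughout. It covers QPSK, square QAM, and Gaussian signaling, by which we mean $\mathcal{CN}(0,1)$ symbols.

### B. Zero-Forcing Transmit Beamforming

For a set $S$ of at most $N$ users, the ZFBF vectors and the energy penalty are
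$$U_S=H_S^+X_S,\qquad \mathcal E_S=\frac1T\|U_S\|_F^2. \tag{1}$$
An average penalty $qN$ results in the receive signal-to-noise ratio $P/(qN_0)$.

Data-independent US minimizes the average of (1) over the data, which is $\|H_S^+\|_F^2$. We denote this case by $T=\infty$. In all formulas it corresponds to setting $X=\mathbf I_K$ and omitting the factor $1/T$.

Let the columns of $V_S$ be an orthonormal basis of $\ker H_S$. For $\mathcal I\subset S$ and $\mathcal R=S\setminus\mathcal I$, solving the equations in $\mathcal I$ first gives
$$U_S=U_{\mathcal I}+V_{\mathcal I}(H_{\mathcal R}V_{\mathcal I})^+(X_{\mathcal R}-H_{\mathcal R}U_{\mathcal I}). \tag{2}$$
The two terms have orthogonal column spaces. In particular,
$$\mathcal E_{S\cup\{k\}}=\mathcal E_S+\frac{\|x_k-h_kU_S\|^2}{T\|h_kV_S\|^2}. \tag{3}$$

### C. User Selection at Full Load

The optimal penalty at full load and its average are
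$$\mathcal E_{\min}=\min_{|S|=N}\mathcal E_S,\qquad \bar{\mathcal E}=\mathbb E[\mathcal E_{\min}].$$
This is the case $\alpha\kappa=1$ in the notation of [1]. The number of candidate sets is
$$\binom KN=e^{(s+o(1))N},\qquad s=\alpha\ln\alpha-(\alpha-1)\ln(\alpha-1). \tag{4}$$

The greedy algorithm of [2] starts from the empty set and, $N$ times, adds the user that minimizes (3). Its final penalty is denoted by $\mathcal E_{\rm gr}$.

## III. Main Results

### A. Large-System Analysis

The penalty is characterized through a function $J$, defined parametrically for $0<\zeta<1$ by
$$\phi=\frac{(1-\zeta)(3+\zeta)}{4\zeta},\qquad J(\phi)=\frac{2\zeta^2}{1-\zeta^2}+\frac12\ln(1-\zeta^2). \tag{5}$$
Differentiation gives $J'(\phi)=-4\zeta^3/(1-\zeta^2)^2$. Hence $J$ is a strictly convex, decreasing bijection of $(0,\infty)$, with
$$J(\phi)\sim\frac1\phi\quad(\phi\to0),\qquad J(\phi)\sim\frac{27}{32\phi^2}\quad(\phi\to\infty). \tag{6}$$

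The function $J$ arises from
$$f_{n,a}(\lambda)=-\ln\mathbb E\exp\Big(-\frac\lambda n\operatorname{Tr}W_{n,a}^{-1}\Big),$$
which is increasing and concave in $\lambda\ge0$ and vanishes at zero.

**Lemma 1.** For $\lambda,u>0$, $1\le n'\le n$, $a\geq0$, and $0<\epsilon<1$, the following hold.

1. $0\le\sqrt{f_{n,a}(\lambda)}-\sqrt{f_{n,a+1}(\lambda)}\le1$.
2. $0\le f_{n,a}(\lambda)-f_{n',a}(\lambda)\le\lambda(1/n'-1/n)$.
3. $2\sqrt{(1-\epsilon)n\lambda}-n(n+a)\ln(1/\epsilon)\le f_{n,a}(\lambda)\le2\sqrt{n\lambda}$.
4. $n^{-2}f_{n,0}(un^3)\to\Lambda(u):=\min_{\phi>0}\{J(\phi)+u\phi\}$ as $n\to\infty$.

*Proof of Lemma 1:* See Appendix A. ∎

### B. Average Energy Penalty

Let us define
$$q_*(N,T)=\frac NT\,J^{-1}\Big(\frac{sN}{T^2}\Big),\qquad q_*(N,\infty)=\sqrt{\frac{27N}{32s}}. \tag{7}$$
The following is the main result of this paper.

**Proposition 1.** Suppose that Assumption 1 holds. Let $N\to\infty$ and $T=T_N\to\infty$ at any rate, where $T_N=\infty$ is allowed. Then
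$$\mathbb E\left|\frac{\mathcal E_{\min}}{Nq_*(N,T)}-1\right|\to0.$$

*Proof of Proposition 1:* See Appendices B and C. ∎

**Corollary 1.** In the setting of Proposition 1,
$$\frac{\bar{\mathcal E}}N\sim\begin{cases}T/s&\text{if }T/\sqrt N\to0,\\[2pt] \sqrt{27N/(32s)}&\text{if }T/\sqrt N\to\infty.\end{cases}$$
The ratio of the average penalties of optimal DD-US and optimal data-independent US tends to one if and only if $T/\sqrt N\to\infty$. Moreover, in the order of limits used in [1],
$$\lim_{T\to\infty}\limsup_{N\to\infty}\left|\frac{s\bar{\mathcal E}}{NT}-1\right|=0. \tag{8}$$

*Proof of Corollary 1:* The first claim follows from (6) and (7).

For the second, note that $q_*^2/N=\phi^2J(\phi)/s$ with $\phi=J^{-1}(sN/T^2)$. Using $\ln(1-\zeta^2)\le-\zeta^2$ in (5), we obtain
$$\phi^2J(\phi)\le\frac{(1-\zeta)(3+\zeta)^2(3+\zeta^2)}{32(1+\zeta)}\le\frac{27}{32(1+\zeta)}.$$
Thus the ratio tends to one exactly when $\zeta\to0$, that is, when $T/\sqrt N\to\infty$.

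If (8) failed, we could choose $T_i\to\infty$ and $N_i\ge T_i^3$ contradicting the first claim. ∎

### C. Fixed Block Length

We next fix $T$ and consider Gaussian signaling. The first-moment bound then has a closed form, which is asymptotically tight for large $T$ by (8).

**Proposition 2.** For Gaussian signaling and every fixed $T\ge1$,
$$\liminf_{N\to\infty}\frac{\bar{\mathcal E}}N\ge\frac1{e^{s/T}-1}.$$

*Proof of Proposition 2:* See Appendix D. ∎

The linear law (8) is not captured by the replica solutions.

**Property 1.** Consider DD-US with Gaussian signaling at full load. The RS prediction [1, Proposition 1] for $\bar{\mathcal E}/N$ is of order $\sqrt T$. The 1RSB equations [1, Proposition 2] have no positive solution for sufficiently large $T$.

*Proof of Property 1:* Let $\xi$ be the $1/\alpha$-quantile of $\Gamma_T/T$, and put
$$m_T=\mathbb E[\Gamma_T/T\mid\Gamma_T/T\le\xi],\qquad v_T=\alpha T\operatorname{Var}[\min\{\Gamma_T/T,\xi\}].$$
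The functions in [1] are then $\alpha\mu_{\kappa,T}(q)=(1+q)m_T$ and $\alpha T\sigma^2_{\kappa,T}(q)=(1+q)^2v_T$.

By the central limit theorem and uniform integrability, $\sqrt T(1-m_T)$ has a positive limit, and $v_T\to v=\alpha\operatorname{Var}[\min\{g,z\}]$. Here $g\sim\mathcal N(0,1)$ and $z$ is its $1/\alpha$-quantile. The Gaussian Poincaré inequality is strict for non-affine functions, so $v<1$.

The RS equation $q=(1+q)m_T$ gives the first claim.

With $w=q/\chi$ and $y=(1+q)/\chi>w$, the 1RSB equations are equivalent to
$$m_Ty=F(w):=2\ln(1+w)-\frac w{1+w},\qquad \frac{v_Ty^2}2=\ln(1+w)-\frac w{1+w}.$$
The ratio $F(w)/w$ decreases strictly from one to zero, and a solution requires $m_T<F(w)/w$. Solutions along a sequence $T\to\infty$ would therefore satisfy $w\to0$ and $y/w\to1$. The second equation would give $v_T\to1$, a contradiction. ∎

The greedy algorithm is exponentially far from (8).

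**Proposition 3.** For Gaussian signaling and every $\epsilon>0$, there is $T_0$ such that, for every fixed $T\ge T_0$,
$$\liminf_{N\to\infty}\Pr\Big(\mathcal E_{\rm gr}/N\ge e^{(1/2-\epsilon)T}\Big)\ge1-\epsilon.$$

*Proof of Proposition 3:* See Appendix D. ∎

## IV. Numerical Results

We evaluate the formulas for $\alpha=4$, the value used in [1]. No simulation is involved. Here $s\approx2.249$, and the two asymptotes in Corollary 1 are $0.445\,T$ and $0.612\sqrt N$. Table I shows the crossover and the gain of optimal DD-US over optimal data-independent US. The gain is about 3 dB at $T=\sqrt N$.

**Table I.** Optimal penalty per user at full load for $\alpha=4$.

| $\zeta$ | 0.99 | 0.9 | 0.75 | 0.5 | 0.3 | 0.1 |
|---|---|---|---|---|---|---|
| $T/\sqrt N$ | 0.153 | 0.541 | 1.02 | 2.07 | 3.86 | 12.2 |
| $q_*/\sqrt N$ | 0.066 | 0.200 | 0.306 | 0.422 | 0.498 | 0.573 |
| Gain (dB) | 9.7 | 4.9 | 3.0 | 1.6 | 0.9 | 0.3 |

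For Gaussian signaling with $T=64$, also used in [1], the RS prediction at full load is about $5.5$. Proposition 2 shows that the large-system penalty per user is at least $27.9$, which is 7 dB higher.

## V. Conclusions

The optimal energy penalty of fully loaded ZFBF has been determined to leading order for Rayleigh fading, a pool proportional to $N$, and any diverging block length. Selection based on the channels alone lowers the penalty per user from order $N$ to order $\sqrt N$. Selection based also on the data lowers it to order $T$ for blocks shorter than $\sqrt N$.

The exact limit for fixed $T$ has not been determined. The proof also gives no efficient algorithm. In view of Proposition 3, it is natural to ask whether any polynomial-time selection attains a large-system penalty subexponential in $T$.

## Appendix A. Proof of Lemma 1

*Part 1.* Write $W=W_{n,a+1}=W_{n,a}+yy^H$. This gives the left inequality.

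The vector $W^{-1/2}y$ is independent of $W$. It is distributed as the first $n$ coordinates of a uniform unit vector in $\mathbb C^{n+a+1}$. The Sherman–Morrison formula therefore gives
$$\operatorname{Tr}W_{n,a}^{-1}\overset d=\operatorname{Tr}W^{-1}+g^HW^{-1}g/\Gamma_{a+1},$$
where $g$ is standard Gaussian and $W$, $g$, $\Gamma_{a+1}$ are independent. Apply Jensen's inequality in $g$ and restrict to $\Gamma_{a+1}\ge b$, which has probability at least $e^{-b}$. By concavity in $\lambda$,
$$f_{n,a}\le b+(1+1/b)f_{n,a+1}.$$
Taking $b=\sqrt{f_{n,a+1}}$ proves the right inequality.

*Part 2.* Partition $W=W_{n,a}$ with a leading block of size $n'$. The leading block $\Omega$ of $W^{-1}$ is the inverse of a Schur complement. It is distributed as $W_{n',a}^{-1}$ and is independent of $(W_{12},W_{22})$. Averaging over all principal blocks of size $n'$ and applying Jensen's inequality gives the left inequality.

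Block inversion gives
$$\operatorname{Tr}W^{-1}=\operatorname{Tr}W_{22}^{-1}+\operatorname{Tr}[\Omega(\mathbf I+W_{12}W_{22}^{-2}W_{21})].$$
Given $W_{22}$, the rows of $W_{12}$ are independent $\mathcal{CN}(0,W_{22})$. Since $\mathbb E\operatorname{Tr}W_{22}^{-1}=(n-n')/(n'+a)$,
$$\frac1n\mathbb E[\operatorname{Tr}W^{-1}\mid\Omega]=\frac{n-n'+(n+a)\operatorname{Tr}\Omega}{n(n'+a)}\le\frac1{n'}-\frac1n+\frac{\operatorname{Tr}\Omega}{n'}.$$
The conditional Jensen inequality gives the right inequality.

*Part 3.* Put $t=\lambda/n$. For the lower bound, apply $(1-\epsilon)x+t/x\ge2\sqrt{(1-\epsilon)t}$ to each eigenvalue and use $\mathbb Ee^{(1-\epsilon)\operatorname{Tr}W_{n,a}}=\epsilon^{-n(n+a)}$.

The density of $W_{n,0}$ is proportional to $e^{-\operatorname{Tr}W}$, so $\Pr(W_{n,0}\succeq\sqrt t\,\mathbf I)=e^{-n\sqrt t}$. Restricting to this event and using Part 1 gives the upper bound.

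*Part 4.* The derivative of $n^{-2}f_{n,0}(un^3)$ in $u$ is the mean of $n^{-1}\sum_ix_i^{-1}$ under the density on $(0,\infty)^n$ proportional to
$$\prod_{i<j}(x_i-x_j)^2\prod_ie^{-n(x_i+u/x_i)}.$$
By Féral's theorem [12], the empirical measure of the $x_i$ converges almost surely to a free generalized inverse Gaussian law. Its parameters in [14, Definition 2.1] are $(1,u,1)$. With $u=4\zeta^3/(1-\zeta^2)^2$ and $M=2/(1-\zeta^2)$, its density is
$$\frac1{2\pi}\sqrt{(2Mx-x^2-\zeta^2M^2)_+}\,\Big(\frac1x+\frac{\zeta^2M}{x^2}\Big).$$
The integral of $1/x$ against this density is
$$\frac{1-\zeta}{2\zeta}+\frac{1-\zeta^2}{4\zeta}=\phi.$$

Integration by parts in the direction $(1,\dots,1)$ gives $\mathbb E[n^{-1}\sum_ix_i^{-2}]=1/u$. This provides uniform integrability and bounds the derivative by $u^{-1/2}$. By dominated convergence, the limit of $n^{-2}f_{n,0}(un^3)$ is $\int_0^u\phi\,du$. Since $J'(\phi)=-u$, this integral equals $J(\phi)+u\phi=\Lambda(u)$. ∎

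## Appendix B. Estimates for One and Two Subsets

### A. Formulation

Until Appendix C-E we consider only the following two cases.

- $T\to\infty$ and $T/\sqrt N\to\tau\in[0,\infty)$. We set $n=T$.
- $T=\infty$. We set $n=N$.

Fix $\beta>0$ and put
$$\varrho_S=\frac{\mathcal E_S}{Nq_*},\qquad\theta=\frac\beta{q_*},\qquad\lambda=\theta N^2.$$
Define
$$J_*(\varrho)=\begin{cases}s/\varrho&\tau=0,\\ \tau^2J\big(\varrho J^{-1}(s/\tau^2)\big)&0<\tau<\infty,\\ s/\varrho^2&T=\infty.\end{cases}$$
In each case $J_*$ is smooth, strictly convex, and decreasing, with $J_*(1)=s$. Moreover,
$$\frac1Nf_{n,0}(\lambda)\to\Psi(\beta):=\min_{\varrho>0}\{J_*(\varrho)+\beta\varrho\}. \tag{9}$$

For $\tau=0$ and $0<\tau<\infty$, this follows from Parts 3 and 4 of Lemma 1, respectively. For $T=\infty$, Part 2 allows us to replace $n$ by $\lceil\tau\sqrt N\rceil$ with an error $O(N/\tau)$. We then apply Part 4 and let $\tau\to\infty$, using $\Lambda(u)\sim\frac98(2u)^{2/3}$ as $u\to0$.

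We use the following standard facts.

**(F1)** Fix $\epsilon,\epsilon',L>0$, and let $|\mathcal I|\le(1-\epsilon)N$ and $|S|\le N$. For a suitable $C$, with probability at least $1-e^{-LN}$,
$$\|H_{\mathcal I}^+\|\le C,\quad\|H_S\|\le C,\quad\|X_S\|^2\le CN,\quad\frac{\|H_{\mathcal I}^+\|_F^2}N\ge\frac{|\mathcal I|}{N-|\mathcal I|}-\epsilon'.$$
The first three are tail bounds for extreme singular values [15], [16]. The last follows from the large deviation principle at speed $N^2$ for Wishart spectra [17], because the integral of $1/x$ is lower semicontinuous in the spectral measure.

**(F2)** A quadratic form with matrix $Q$ in independent centered sub-Gaussian variables deviates from its mean by more than $t$ with probability at most $2\exp(-c\min\{t^2/\|Q\|_F^2,\,t/\|Q\|\})$. This is the Hanson–Wright inequality [16].

**(F3)** Let $O$ be a Haar unitary matrix of size $r$, and let $F$ be real and 1-Lipschitz in the Frobenius norm. Then $\mathbb Ee^{t(F(O)-\mathbb EF(O))}\le e^{C_0t^2/r}$ for an absolute constant $C_0$ [18].

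### B. One Subset

The next lemma says that revealing all but $\epsilon N$ users of a subset does not help it to achieve a small penalty.

**Lemma 2.** Fix $\epsilon>0$ and $p\ge1$. Let $|S|=N-a$ with $a=O(\sqrt N)$. Let $\mathcal I\subset S$ with $|\mathcal I|\le(1-\epsilon)N$, and put $\mathcal R=S\setminus\mathcal I$. Let $\mathcal G$ be the $\sigma$-field generated by $X_S$, $H_{\mathcal I}$, and $H_{\mathcal R}H_{\mathcal I}^+$. Then, uniformly in $\mathcal I$,
$$e^{-f_{n,a}(\lambda)}\le\mathbb Ee^{-\theta\mathcal E_S}\le\big\|\mathbb E[e^{-\theta\mathcal E_S}\mid\mathcal G]\big\|_{L^p}\le e^{-f_{n,a}(\lambda)+o(N)}. \tag{10}$$
For finite $T$, the $\mathcal G$-measurable matrix $Y=X_{\mathcal R}-H_{\mathcal R}U_{\mathcal I}$ satisfies
$$\Pr\big(Y^HY\succeq\tfrac N2\mathbf I\big)\ge1-e^{-cN}. \tag{11}$$

*Proof of Lemma 2:* Let $T$ be finite. The Gaussian matrix $B=H_{\mathcal R}V_{\mathcal I}$ is independent of $\mathcal G$. By (2), unitary invariance, and the Schur-complement property in Appendix A,
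$$\Delta:=U_S^HU_S-U_{\mathcal I}^HU_{\mathcal I}=Y^H(BB^H)^{-1}Y=N(Y^HY)^{1/2}W^{-1}(Y^HY)^{1/2}, \tag{12}$$
where $W$ is distributed as $W_{T,a}$ and is independent of $\mathcal G$. Taking $\mathcal I=\emptyset$ and applying Jensen's inequality in $X$ proves the first inequality of (10). The second is immediate.

For the third, fix $\epsilon',L>0$. Write $Y=\Pi X_S$ with $\Pi=[-H_{\mathcal R}H_{\mathcal I}^+,\ \mathbf I]$. The mean of $\|\Pi\|_F^2$ given $H_{\mathcal I}$ is $|\mathcal R|(1+\|H_{\mathcal I}^+\|_F^2/N)$. By (F1) and (F2), outside an event of probability $e^{-LN}$,
$$\|\Pi\|\le C,\qquad\|\Pi\|_F^2\ge(1-\epsilon')N.$$

Fix such a $\Pi$. For Hermitian $Q$ with $\|Q\|_F=1$, the quantity $\operatorname{Tr}(QY^HY)$ is a quadratic form in $X_S$ with matrix $Q^{\mathsf T}\otimes\Pi^H\Pi$. Hence (F2) gives
$$\Pr\Big(\big|\operatorname{Tr}[Q(Y^HY-\|\Pi\|_F^2\mathbf I)]\big|>tN\Big)\le2e^{-cN\min\{t,t^2\}}.$$
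A net of rank-one matrices $Q$ has $e^{O(T)}$ points. Taking $t$ small proves (11).

A net of all such $Q$ has $e^{O(T^2)}=e^{O(N)}$ points. Taking $t$ large gives
$$\big\|Y^HY-\|\Pi\|_F^2\mathbf I\big\|_F\le CN$$
outside another event of probability $e^{-LN}$. Then at least $T'=T-O(1)$ eigenvalues of $Y^HY$ exceed $(1-2\epsilon')N$. Keeping only those eigendirections in (12), and using concavity of $f$, we obtain
$$\mathbb E[e^{-\theta\mathcal E_S}\mid\mathcal G]\le\exp\{-(1-3\epsilon')f_{T',a}(\lambda)\}.$$

Since $\theta=O(1/T)$, we have $f_{T,a}(\lambda)=O(N)$. We also have $f_{T',a}(\lambda)=f_{T,a}(\lambda)-o(N)$, by Part 2 of Lemma 1 if $\tau>0$ and by Part 3 if $\tau=0$. The exceptional events contribute at most $2e^{-LN/p}$ to the $L^p$ norm. Taking $L$ large and $\epsilon'$ small proves (10).

Now let $T=\infty$. Then $\mathcal E_S\overset d=N\operatorname{Tr}W_{N-a,a}^{-1}$, and Part 2 of Lemma 1 gives the first inequality. For the third, introduce auxiliary Gaussian data of length $T_0=\lceil\tau\sqrt N\rceil$. Jensen's inequality gives
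$$e^{-\theta\mathcal E_S}\le\mathbb E_X\exp\big(-\theta\mathcal E_S^{(T_0)}\big).$$
The preceding argument applies because $\theta=O(1/T_0)$. Finally, $f_{T_0,a}(\lambda)\ge f_{N,a}(\lambda)-O(N/\tau)$, and $\tau$ is arbitrary. ∎

### C. One Common User

The following Gaussian estimate bounds the correlation created by adding the same user to two sets.

**Lemma 3.** Let $g$ be a standard Gaussian row vector in $\mathbb C^N$. Let $V$ have $r$ orthonormal columns, let $V^HA=0$, let $\gamma\ge0$, and let $\mu$ be a row vector. Define
$$\Phi=\exp\Big(-\frac{\gamma+\|(g-\mu)A\|^2}{\|gV\|^2}\Big),\qquad M=[V,\ A(A^HA+r\mathbf I)^{-1/2}],$$
$$F(b)=e^{-\gamma/b}\det(\mathbf I+A^HA/b)^{-1},\qquad\bar F=\mathbb EF(\Gamma_r).$$
Then $\mathbb E\Phi\ge e^{-\|\mu\|^2}\bar F$.

Let primed objects be defined likewise, with the same $g$ and $r$. Suppose that, for some $L\ge2$, both $\gamma+\|A\|_F^2$ and $\gamma'+\|A'\|_F^2$ are at most $Lr^2$, and
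$$\|M^HM'\|_F\le L,\qquad\|M^HM'\|\le1-\frac1L,\qquad\|V^HV'\|\le\frac1{32(L+1)}. \tag{13}$$
Then $\mathbb E[\Phi\Phi']\le C(L)\bar F\bar F'$.

*Proof of Lemma 3:* The vectors $v=gV$ and $gA$ are independent. With $b=\|v\|^2$, a Gaussian integral gives
$$\mathbb E[\Phi\mid v]=F(b)\exp\big(-\mu A(A^HA+b\mathbf I)^{-1}A^H\mu^H\big).$$
This proves the lower bound.

For the upper bound, replace $b$ in the denominator of $\Phi$ by $\hat b=\max\{b,r\}$. This gives $\hat\Phi\ge\Phi$. Since $F$ is increasing and $\Pr(\Gamma_r\ge r)\ge1/3$,
$$\mathbb EF(\hat b)\le4\bar F,\qquad\bar F\ge F(r)/3\ge e^{-Lr}/3. \tag{14}$$

Fix a value of $(v,v')$ and regard $\hat b,\hat b'$ as constants. With an independent standard Gaussian row vector $z$, put
$$\xi=(gA+\sqrt{\hat b}\,z)(A^HA+\hat b\mathbf I)^{-1/2}.$$
If $A$ has $p$ columns, then $\hat\Phi$ equals $\pi^pF(\hat b)$ times the conditional density of $\xi$ given $g$, evaluated at $\mu A(A^HA+\hat b\mathbf I)^{-1/2}$. Define $\xi'$ in the same way, with independent noise $z'$.

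Each of $(v,\xi)$ and $(v',\xi')$ is standard Gaussian. Their cross-covariance $D$ is $M^HM'$ multiplied on both sides by contractions. By (13), the determinant $\det(\mathbf I-DD^H)$ of their joint covariance is at least $1/C(L)$.

The quadratic form in their joint density is at least the form in the marginal density of $(v,v')$. By block inversion, the latter is at least
$$b+b'-2\Re[v\tilde Dv'^H],\qquad\tilde D=D_0(\mathbf I-D_0^HD_0)^{-1},\quad D_0=V^HV'.$$
Inserting these bounds in the joint density and integrating over $(v,v')$, we obtain
$$\mathbb E[\Phi\Phi']\le C(L)\,\tilde{\mathbb E}\big[F(\hat b)F'(\hat b')e^{2\Re[v\tilde Dv'^H]}\big], \tag{15}$$
where $v$ and $v'$ are *independent* standard Gaussian vectors under $\tilde{\mathbb E}$.

Put $L'=8(L+1)$. Then $\|\tilde D\|\le1/(2L')$ and $\|\tilde D\|_F\le2L$. If $v$ is uniform on the sphere $\|v\|^2=b$, expansion in a power series gives $\mathbb Ee^{2\Re[vy^H]}\le e^{b\|y\|^2/r}$. For $b+b'\le L'r$, the average of the exponential in (15) over both directions is therefore at most its value for Gaussian vectors with covariance $L'\mathbf I$. That value is
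$$\det(\mathbf I-L'^2\tilde D\tilde D^H)^{-1}\le C(L).$$
By (14), this region contributes at most $C(L)\bar F\bar F'$.

Since $F,F'\le1$, the region $b+b'>L'r$ contributes to the expectation in (15) at most
$$e^{-L'r/4}\,\tilde{\mathbb E}e^{(b+b')/2}=4^re^{-2(L+1)r}\le9\bar F\bar F'.\qquad∎$$

### D. Two Subsets

Fix $\delta>0$ and put $d=\lfloor\delta\sqrt N\rfloor$ and $m=N-d$. For $|S|=m$, define
$$w_S=e^{-\theta\mathcal E_S}/\mathbb Ee^{-\theta\mathcal E_S}.$$
Expectation over user $k$ alone is denoted by $\mathbb E_k$.

**Lemma 4.** The following hold uniformly over $m$-sets with $|S\cap S'|\le(1-\epsilon)N$.

1. $\mathbb E[w_Sw_{S'}]\le e^{o(N)}$.
2. For $x>0$ there is $c_1=c_1(x,\epsilon)>0$ such that, if $\delta\le x\sqrt\epsilon/2$,
$$\mathbb E\big[w_Sw_{S'}1(\|V_S^HV_{S'}\|_F>x)\big]\le e^{-c_1N}.$$
3. There are $C\ge1$ and $c>0$, possibly depending on $\delta$, such that for $k\in S\cap S'$,
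$$\mathbb E\big(\mathbb E_k[w_Sw_{S'}]-C\,\mathbb E_k[w_S]\,\mathbb E_k[w_{S'}]\big)_+\le e^{-cN}.$$

*Proof of Lemma 4:* Apply Lemma 2 to both sets with $\mathcal I=S\cap S'$. Given $\mathcal G\vee\mathcal G'$, the weights are independent, with the conditional means appearing in (10). Hölder's inequality gives
$$\mathbb E[w_Sw_{S'}1(\Omega)]\le e^{o(N)}\Pr(\Omega)^{1/3}\qquad\text{for }\Omega\in\mathcal G\vee\mathcal G'. \tag{16}$$
This proves Part 1.

Next, multiply the channels in $S'$ on the right by an independent unitary matrix that is Haar on $\ker H_{\mathcal I}$ and is the identity on its orthogonal complement. This *rotation* preserves the joint law, $H_{\mathcal I}$, and both weights. Under it, $\|V_S^HV_{S'}\|_F$ is 1-Lipschitz and has mean square $d^2/(N-|\mathcal I|)\le x^2/4$. Part 2 follows from (F3) and Part 1.

For Part 3, put $R=S\setminus\{k\}$ and $R'=S'\setminus\{k\}$, and now let $\mathcal I=R\cap R'$. By (3), $w_S=\hat w\,\Phi$ with $\hat w=e^{-\theta\mathcal E_R}/\mathbb Ee^{-\theta\mathcal E_S}$ and $\Phi\le1$. The factor $\Phi$ has the form in Lemma 3, with $g=\sqrt Nh_k$, $V=V_R$, $r=d+1$, and
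$$(A,\mu,\gamma)=\begin{cases}(\sqrt{\theta/T}\,U_R,\ \sqrt Nx_kU_R^+,\ 0)&T<\infty,\\ (\sqrt\theta\,U_R,\ 0,\ \theta N)&T=\infty.\end{cases}$$
For finite $T$ this requires $U_R$ to have full column rank, which holds on the event constructed below.

It suffices to find an event, determined by the users in $R\cup R'$, with two properties. On the event, Lemma 3 applies and $\mathbb E_k\|\mu\|^2,\mathbb E_k\|\mu'\|^2\le C$. Its complement contributes at most $e^{-cN}$ to $\mathbb E[\hat w\hat w']$. Indeed, on such an event Jensen's inequality gives $\mathbb E_k\Phi\ge e^{-C}\bar F$, so the positive part in Part 3 vanishes.

By Part 1 of Lemma 1, $f_{n,d}(\lambda)-f_{n,d+1}(\lambda)=o(N)$. Hence (16) also holds for $\hat w,\hat w'$. Moreover, $\hat w\le e^{O(N)}$ deterministically. For a large constant $L$, impose the following on $R$ and on $R'$.

- The inequality $\theta\mathcal E_R\le LN$ and the three operator-norm bounds in (F1).
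- For finite $T$, the inequalities $\operatorname{Tr}W\le LN$ and $Y^HY\succeq\frac N2\mathbf I$ in (12).

The failure of these conditions contributes at most $e^{-cN}$. For the energy bound this follows from the definition of $\hat w$. For the norm bounds and for $\operatorname{Tr}W\overset d=\Gamma_{T(T+d+1)}$, the failure probability can be made smaller than any prescribed $e^{-CN}$. For the last condition, use (11) and (16).

Let $P$ be the projection onto $(\ker H_{\mathcal I})^\perp$, so that $PV_R=0$ and $PU_R=U_{\mathcal I}$. We claim that the conditions imply
$$\|PM\|^2\le1-c,\qquad\|PM\|_F^2\le C,\qquad\mathbb E_k\|\mu\|^2\le C. \tag{17}$$

For $T=\infty$, we have $\|PM\|^2\le\theta\|H_{\mathcal I}^+\|^2/r=O(1/N)$ and $\mu=0$, which gives (17).

For finite $T$, (12) gives $\Delta\succeq cN\mathbf I$ and $\operatorname{Tr}\Delta^{-1}\le2L/N$. Also $\|U_{\mathcal I}\|^2\le CN$. The claim now follows from
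$$PMM^HP\preceq U_{\mathcal I}(U_{\mathcal I}^HU_{\mathcal I}+\Delta)^{-1}U_{\mathcal I}^H,\qquad\mathbb E_k\|\mu\|^2=N\operatorname{Tr}(U_R^HU_R)^{-1}\le2L.$$

All the conditions imposed are invariant under the rotation of $R'$. After that rotation,
$$M^HM'=M^HPM'+M_1^HOM_1',\qquad M_1=V_{\mathcal I}^HM,\quad M_1'=V_{\mathcal I}^HM',$$
where the right side uses the unrotated matrices and $O$ is Haar of size at least $\epsilon N$. Both $M_1$ and $M_1'$ are contractions with squared Frobenius norm at most $r+LN/r=O(\sqrt N)$. Thus $\|M_1^HOM_1'\|_F$ has bounded mean square. By (F3), it is bounded by a constant with probability $1-e^{-cN}$.

For any fixed $x>0$, both $M_1$ and $M_1'$ are within $x/4$ in operator norm of contractions of rank $O(\sqrt N)$. Applying (F3) on nets of size $e^{O(\sqrt N)}$ gives $\|M_1^HOM_1'\|\le x$ with probability $1-e^{-cN}$.

The matrix $V^HV'$ is a block of $M_1^HOM_1'$. Hence (17) and a sufficiently small $x$ give (13), with a larger constant in place of $L$. The remaining hypothesis of Lemma 3 holds because $r^2\ge\delta^2N$. The exceptional rotations contribute at most $e^{-cN}\mathbb E[\hat w\hat w']\le e^{-cN+o(N)}$. ∎

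## Appendix C. Proof of Proposition 1

### A. Lower Bound

Fix $\varrho_0\in(0,1)$ and take $\beta=-J_*'(\varrho_0)$. For $|S|=N$, Markov's inequality, (9), and (10) give
$$\Pr(\varrho_S\le\varrho_0)\le e^{N(\beta\varrho_0-\Psi(\beta)+o(1))}=e^{-N(J_*(\varrho_0)-o(1))}.$$
Since $J_*(\varrho_0)>s$, a union bound and (4) show that $\Pr(\mathcal E_{\min}\le\varrho_0Nq_*)\to0$.

### B. Formulation of the Upper Bound

Fix $\varrho_0>1$ and take $\beta=-J_*'(\varrho_0)$, so that $\Psi'(\beta)=\varrho_0$. Fix $\ell>6$, and fix $\eta>0$ with $J_*(\varrho_0)+\beta\eta<s$. We shall prove that, with probability at least $1-e^{-c\sqrt N}$,
$$\frac{\mathcal E_{\min}}{Nq_*}\le(\varrho_0+\eta)\Big(1+\frac{50}{(\ell-6)^2}\Big)+o(1). \tag{18}$$
The remaining constants are chosen in the order $\epsilon$, $c_1$, $\delta$, $\nu$.

Take three disjoint groups: $K_0=K-2\lceil\epsilon N\rceil$ *main* users, $\lceil\epsilon N\rceil$ *spare* users, and $d$ *final* users. Let $\mathcal C$ be a fixed maximal family of $m$-subsets of the main positions with pairwise intersections at most $(1-\epsilon)N$. By maximality,
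$$|\mathcal C|\ge\binom{K_0}m\Big/\sum_{i\le\epsilon N}\binom Ki^2.$$
Choose $\epsilon$ so small that the exponential rate of the right side exceeds $J_*(\varrho_0)+\beta\eta$.

Define the truncated weights $\tilde w_S=w_S1(|\varrho_S-\varrho_0|\le\eta)$. By (9), (10), and Part 1 of Lemma 1,
$$\tilde w_S\le e^{N(J_*(\varrho_0)+\beta\eta+o(1))}\le e^{-cN}|\mathcal C|, \tag{19}$$
with $c$ independent of $\delta$.

The same results give $-N^{-1}\ln\mathbb Ee^{-\beta'N\varrho_S}=\Psi(\beta')+O(\delta)+o(1)$ for $\beta'$ near $\beta$. Chernoff's bound at $\beta'=\beta\pm t$ therefore yields
$$\limsup_{N\to\infty}\frac1N\ln\mathbb E[w_S-\tilde w_S]\le-t\eta+O(t^2)+O(\delta).$$
Choosing $t$ small, we find for all sufficiently small $\delta$ that
$$\mathbb E[w_S-\tilde w_S]\le e^{-cN}. \tag{20}$$

Put $x=1/(2\ell^2\sqrt{C_0})$, with $C_0$ from (F3). Call a pair $(S,S')$ *close* if $\|V_S^HV_{S'}\|_F>x$. Define
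$$Z=\frac1{|\mathcal C|}\sum_{S\in\mathcal C}w_S,\qquad\tilde Z=\frac1{|\mathcal C|}\sum_{S\in\mathcal C}\tilde w_S,\qquad Q=\frac1{|\mathcal C|^2}\sum_{(S,S')\text{ close}}\tilde w_S\tilde w_{S'}.$$
Treating diagonal terms by (19) and the others by Lemma 4, we obtain
$$\mathbb E\tilde Z\to1,\qquad\mathbb E\tilde Z^2\le e^{o(N)},\qquad\mathbb EQ\le e^{-c_1N}, \tag{21}$$
for some $c_1>0$ independent of all sufficiently small $\delta$. Fix such a $\delta$ with $2\ell^2\delta^2\le c_1/4$.

### C. Selection of $N-d$ Users

For a set $D$ of main positions, let $Z_D$ and $\tilde Z_D$ be the averages of $Z$ and $\tilde Z$ over the users in $D$. They are functions of the users in the other positions. For $k\in D$, we have
$$\mathbb E_k\big[\tilde Z_{D\setminus\{k\}}^2\big]\le CZ_D^2+R_{D,k},\qquad\mathbb ER_{D,k}\le e^{-cN},\qquad\mathbb E[Z_D-\tilde Z_D]\le e^{-cN}, \tag{22}$$
where $R_{D,k}\ge0$ depends only on positions outside $D$.

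To verify (22), expand the square as a sum over $(S,S')$. The diagonal is absorbed into $R_{D,k}$ by (19). Off the diagonal, bound $\tilde w$ by $w$. If $k\notin S\cap S'$, the expectation $\mathbb E_k$ factorizes. Otherwise, write the product of the two averages as a single average, giving $S'$ independent copies of the users in $D\setminus\{k\}$. This only shrinks the intersection, so Part 3 of Lemma 4 applies. The last inequality in (22) is (20).

Fix the constants $C$ and $c\le c_1$ in (22), and put $p_0=1/(16C+4)$. Choose $0<\nu<\epsilon p_0/2$ so small that $\Theta=\sum_{i\le\nu N}\binom Ki$ satisfies
$$K\Theta^3\le e^{cN/4},\qquad\frac{2^{-\nu N}}{4\Theta}\ge e^{-cN/8}. \tag{23}$$

*Step 1: Uniform control of the errors.* A *configuration* is obtained by replacing at most $\nu N$ main users with distinct spare users, matched in increasing order of their indices. There are at most $\Theta^2$ configurations, and each has the law of the original main pool. By Markov's inequality and a union bound, except with exponentially small probability,
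$$R_{D,k}\le e^{-cN/2},\qquad Z_D-\tilde Z_D\le e^{-cN/2},\qquad Q\le e^{-c_1N/2} \tag{24}$$
in all configurations, for all $|D|\le\nu N$ and $k\in D$.

*Step 2: Fixing most of the pool.* Let $\mathcal B$ be the set of main pools for which $\tilde Z_D\ge1/(4\Theta)$ whenever $|D|\le\nu N$. Since $\tilde Z_D$ is a conditional expectation of $\tilde Z$,
$$\mathbb E\Big[\tilde Z\,1\Big(\tilde Z_D<\frac1{4\Theta}\Big)\Big]\le\frac1{4\Theta}.$$
Summing over $D$ gives $\mathbb E[\tilde Z1(\mathcal B)]\ge1/2$. By (21) and the Cauchy–Schwarz inequality, $\Pr(\mathcal B)\ge e^{-o(N)}$.

Apply the bounded-differences inequality [19] to the Hamming distance from $\mathcal B$, counted in users. Except with exponentially small probability, the actual main pool agrees with a member of $\mathcal B$ outside a set $D$ of at most $\nu N$ positions. For this $D$, the actual pool satisfies $\tilde Z_D\ge1/(4\Theta)$. The choice of $D$ uses only the main users.

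*Step 3: Refilling.* Let $k=\min D$. Try the unexamined spare users in position $k$, in increasing order, until one gives
$$\tilde Z_{D\setminus\{k\}}\ge\tilde Z_D/2.$$
Keep that user, remove $k$ from $D$, and continue.

By (23), $\tilde Z_D\ge e^{-cN/8}$ throughout. The first two bounds of (24) for the current configuration depend only on users already examined. Whenever they hold, (22) gives
$$\mathbb E_k\big[\tilde Z_{D\setminus\{k\}}^2\big]\le(4C+1)\tilde Z_D^2.$$
By the Paley–Zygmund inequality, each trial then succeeds with conditional probability at least $p_0$. At most $\nu N<\epsilon p_0N/2$ successes are needed. Hence the spare users suffice, except with exponentially small probability.

The result is a configuration of distinct actual users with $\tilde Z\ge e^{-c_1N/8}$ and $Q\le e^{-c_1N/2}$. In this configuration, let $\pi$ be the probability distribution on $\mathcal C$ proportional to $\tilde w_S$. It does not depend on the final users, and
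$$\varrho_S\le\varrho_0+\eta\ \text{ on }\operatorname{supp}\pi,\qquad(\pi\otimes\pi)\{\text{close pairs}\}\le e^{-c_1N/4}. \tag{25}$$

### D. Selection of the Last $d$ Users

We show that the set $\mathcal F$ of final users completes some $S\in\operatorname{supp}\pi$ at little cost. Condition on all other users. Then $G=\sqrt NH_{\mathcal F}$ is a standard Gaussian $d\times N$ matrix.

Consider the alternative law
$$G=G_0+\ell\sqrt d\,OV_S^H, \tag{26}$$
where $G_0$ is standard Gaussian, $O$ is Haar of size $d$, and $S\sim\pi$, all independent. Let $\Xi$ be its density with respect to the standard law. A Gaussian integral gives
$$\mathbb E\Xi^2=\mathbb E\exp\big(2\ell^2d\,\Re\operatorname{Tr}[OV_S^HV_{S'}O'^H]\big),$$
where $(S',O')$ is an independent copy of $(S,O)$. For pairs that are not close we use (F3). For close pairs we bound the trace by $d$ and use (25). The choices of $x$ and $\delta$ give
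$$\mathbb E\Xi^2\le e^{4C_0\ell^4x^2d}+e^{-c_1N/4+2\ell^2d^2}\le2e^d.$$

Let $\mathcal A$ be the set of matrices $G$ for which some $S\in\operatorname{supp}\pi$ satisfies
$$\sigma_{\min}(GV_S)\ge(\ell-3)\sqrt d,\qquad\|GU_S\|_F\le2\sqrt d\,\|U_S\|_F.$$
Under (26), the first inequality holds if $\|G_0V_S\|\le3\sqrt d$, which has probability tending to one. The second holds with probability at least $3/4$, by $GU_S=G_0U_S$ and Markov's inequality. Thus $\mathcal A$ has probability at least $1/2$ under (26). By the Cauchy–Schwarz inequality, it has probability at least $e^{-d}/8$ under the standard law.

By Gaussian concentration, each tail of the Frobenius distance from $G$ to $\mathcal A$ about its mean is at most $e^{-t^2}$. The mean is therefore at most $\sqrt{d+\ln8}$, and the distance is at most $3\sqrt d$ with probability at least $1-e^{-d}$. In that case some $S\in\operatorname{supp}\pi$ satisfies
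$$\sigma_{\min}(GV_S)\ge(\ell-6)\sqrt d,\qquad\|GU_S\|_F\le5\sqrt d\,\|U_S\|_F.$$
Also $\|X_{\mathcal F}\|_F^2/T\le2d$ with probability at least $1-e^{-cd}$. Identity (2) now gives
$$\mathcal E_{S\cup\mathcal F}-\mathcal E_S=\frac1T\big\|(GV_S)^{-1}(\sqrt NX_{\mathcal F}-GU_S)\big\|_F^2\le\frac{4N+50\,\mathcal E_S}{(\ell-6)^2}.$$
Since $|S\cup\mathcal F|=N$ and $q_*\to\infty$, this proves (18). Letting $\varrho_0\downarrow1$, $\eta\downarrow0$, and $\ell\to\infty$, we conclude that $\mathcal E_{\min}/(Nq_*)\to1$ in probability.

### E. Convergence in Mean and Longer Blocks

The bound (18) fails with probability at most $e^{-c\sqrt N}$. For convergence in $L^1$, it therefore suffices to show $\mathbb E\mathcal E_{\min}^2\le N^C$.

Add users in a fixed order. Given $S$, the increment in (3) is a ratio of independent variables. The numerator has $L^2$ norm at most $C(N+\mathcal E_S)$, and the denominator is $\Gamma_r$ with $r=N-|S|$. For $r\ge3$, the $L^2$ norm of $N+\mathcal E_S$ thus grows by a factor at most $1+C/r$. In each of the last two steps, take the user with the largest denominator among three fresh users. Its reciprocal has a bounded second moment. The product of all these factors is at most $N^C$.

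Passing to subsequences, the only remaining case is that of finite $T$ with $T/\sqrt N\to\infty$. There $q_*(N,T)\sim q_*(N,\infty)$. Using the optimal data-independent set shows $\bar{\mathcal E}^{(T)}\le\bar{\mathcal E}^{(\infty)}$, so
$$\limsup_{N\to\infty}\ \mathbb E[\mathcal E_{\min}/(Nq_*)]\le1.$$

Conversely, cut the block into $\lfloor T/T_0\rfloor$ sub-blocks of length $T_0=\lceil\tau\sqrt N\rceil$ and optimize each separately. This gives
$$\mathcal E_{\min}^{(T)}\ge\frac{T_0}T\sum_i\mathcal E_{\min}^{(T_0),i}.$$
By the case already proved, the right side divided by $Nq_*(N,T_0)$ tends to one in $L^1$. Letting $\tau\to\infty$ and using (6), we obtain $\mathbb E(1-\mathcal E_{\min}/(Nq_*))_+\to0$. The two bounds together give convergence in $L^1$. ∎

## Appendix D. Proofs of Propositions 2 and 3

### A. Formulation

Put $\Sigma_S=\mathbf I+U_S^HU_S/N$. The arithmetic–geometric mean inequality gives
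$$1+\mathcal E_S/N\ge(\det\Sigma_S)^{1/T}. \tag{27}$$
By (2), adding user $k$ to $S$ multiplies $\det\Sigma_S$ by $1+\chi/b$, where
$$\omega=x_k-h_kU_S,\qquad\chi=\omega\Sigma_S^{-1}\omega^H,\qquad b=N\|h_kV_S\|^2. \tag{28}$$
Suppose that $S$ was chosen without looking at user $k$. For Gaussian signaling, $\omega$ is conditionally $\mathcal{CN}(0,\Sigma_S)$. Hence $\chi$ and $b$ are independent and are distributed as $\Gamma_T$ and $\Gamma_{N-|S|}$.

### B. Proof of Proposition 2

For a fixed $N$-set $S$ and $p=N/q$, the moments of the beta distribution give
$$\mathbb E(\det\Sigma_S)^{-p}=\prod_{r=1}^N\prod_{i=0}^{T-1}\frac{r+i}{r+i+p}=\exp\Big\{-NT\Big[\ln\Big(1+\frac1q\Big)+\frac{\ln(1+q)}q\Big]+o(N)\Big\}.$$
By (27) and Markov's inequality,
$$\Pr(\mathcal E_S\le qN)\le e^{-NT\ln(1+1/q)+o(N)}.$$
For $q<1/(e^{s/T}-1)$, the union bound over (4) tends to zero. ∎

### C. Proof of Proposition 3

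Run the greedy algorithm on the pool without user $k$. Let $\Sigma_j$ be its matrix after $j<N$ stages, and let $\omega_j,\chi_{k,j},b_{k,j}$ be the quantities (28). If the actual algorithm selects $k$ at stage $j+1$, its first $j$ choices agree with this run. Its determinant is then multiplied by $1+\chi_{k,j}/b_{k,j}$.

Condition on the users other than $k$. The successive increments of $U_S$ in (2) have orthogonal column spaces. Hence $(\omega_j)$ is a Gaussian process with independent increments and covariances $\Sigma_j$. Define
$$\chi_k^*=\min\{\chi_{k,j}:\ln\det\Sigma_j\le T^2\}.$$

Group the indices in this minimum by the integer part of $\ln\det\Sigma_j$. There are at most $T^2+1$ groups. If $l$ is the last index in the group of $j$, then
$$\mathbb E\|(\omega_l-\omega_j)\Sigma_l^{-1/2}\|^2=\operatorname{Tr}(\mathbf I-\Sigma_l^{-1}\Sigma_j)\le\ln\frac{\det\Sigma_l}{\det\Sigma_j}\le1.$$

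Fix $0<\vartheta<1$, and stop at the first $j$ in a group with $\chi_{k,j}\le\vartheta T$. Since $\Sigma_l\succeq\Sigma_j$, Markov's inequality gives $\sqrt{\chi_{k,l}}\le\sqrt{\vartheta T}+2$ with conditional probability at least $3/4$. Chernoff's bound for $\Gamma_T$ then yields
$$\Pr(\chi_k^*\le\vartheta T)\le\tfrac43(T^2+1)\Pr\big(\sqrt{\Gamma_T}\le\sqrt{\vartheta T}+2\big)\le e^{-T(\psi(\vartheta)-o(1))}.$$
Here $\psi(\vartheta)=\vartheta-1-\ln\vartheta$, and the error vanishes as $T\to\infty$, uniformly in $N$.

Fix $\epsilon'>0$ and an integer $M$, and consider the grid $\vartheta=i/M$ for $1\le i<M$. For large $T$, Markov's inequality gives the following with probability at least $1-\epsilon$: for every grid point, at most $Ne^{-(1-\epsilon')T\psi(\vartheta)}$ users have $\chi_k^*\le\vartheta T$. Moreover, with probability tending to one as $N\to\infty$, we have $b_{k,j}\le(1+\epsilon')(N-j)$ for all $k$ and all $j$ with $N-j\ge\sqrt N$.

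Let $\Sigma$ be the final matrix of the actual algorithm. If $\ln\det\Sigma>T^2$, the claim follows from (27). Otherwise, let $\chi^{(r)}$ be the value of $\chi$ for the user selected when $r$ stages remain. On the events above, for large $N$,
$$\ln\det\Sigma\ge\sum_{\sqrt N\le r\le N}\ln\Big(1+\frac{\min\{\chi^{(r)},T\}}{(1+\epsilon')r}\Big)\ge\frac{(1-2\epsilon')T}M\sum_{i=1}^{M-1}\ \sum_{\sqrt N\le r\le N}\frac{1(\chi^{(r)}>iT/M)}r.$$

Each user is selected at most once, so the inner sum misses at most $Ne^{-(1-\epsilon')T\psi(i/M)}$ terms. It is smallest when the missing terms have the smallest $r$. It is therefore at least $(1-\epsilon')T\psi(i/M)-o(1)$ as $N\to\infty$. Consequently,
$$\ln\det\Sigma\ge(1-3\epsilon')\,\frac{T^2}M\sum_{i=1}^{M-1}\psi(i/M).$$
The Riemann sum tends to $\int_0^1\psi(\vartheta)\,d\vartheta=1/2$. Choosing $M$ large and $\epsilon'$ small, and applying (27), completes the proof. ∎
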